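# AN ELEMENTARY PROOF OF THE RENNER–SCHMEDDERS THEOREM ON PRINCIPAL–AGENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

Renner and Schmedders (2015) reformulated the moral hazard problem as a single-level program when the action lies in a compact interval and the agent's expected utility is a ratio of polynomials in the action, with positive denominator. This paper gives a short, self-contained proof of their theorem. The sum of squares representation on which the theorem depends is derived from one observation: subtracting the largest possible multiple of $1-x^2$ from a polynomial that is nonnegative on $[-1,1]$ leaves a double root in that interval. The argument needs no complex roots and does not distinguish even from odd degrees. For odd degrees, the printed theorem omits one coefficient equation. We restore it and show by example that it cannot be dropped.

KEYWORDS: Principal–agent model, moral hazard, sums of squares, Markov–Lukács theorem.

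## 1. INTRODUCTION

IN A MODEL OF MORAL HAZARD, the action that the principal recommends must be a global maximizer of the agent's expected utility. A first-order condition does not capture this requirement in general (Mirrlees (1999)), and the standard conditions for using one are strong (Rogerson (1985)). For actions in $[-1,1]$ and an expected utility that is rational in the action, Renner and Schmedders (2015, Theorem 1) found an exact substitute. It consists of finitely many equations involving two positive semidefinite matrices.

In this paper, we prove their theorem using only the extreme value theorem, the first-order condition at an interior minimum, and division of polynomials. For even degrees, the program is exactly theirs. For odd degrees, it includes one equation that is implicit in their derivation but missing from their statement.

The original proof quotes a result of Jibetean and de Klerk (2006) on rational optimization, the matrix description of sums of squares, and a representation theorem. The difficulty lies in the last of these. It says that a polynomial of degree at most $2D$ that is nonnegative on $[-1,1]$ equals $\sigma_0+(1-x^2)\sigma_1$, where $\sigma_0$ and $\sigma_1$ are sums of squares of degrees at most $2D$ and $2D-2$. This is the weak form of the Markov–Lukács theorem. In the strong form, each $\sigma_i$ is a single square.

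Several proofs of the representation are known. Szegő (1975, Theorem 1.21.1) obtained the strong form from the Fejér–Riesz theorem. A second route transforms the interval into a half-line and factors the resulting polynomial; see Powers and Reznick (2000) and Laurent (2009). A third determines the extreme rays of the cone of nonnegative polynomials; see Karlin and Shapley (1953) and Leblanc (1972). The simplest earlier proof that we know factors the polynomial directly; see Schmüdgen (2017, Section 3.1; 2020, Section 1.2). It invokes the fundamental theorem of algebra, sorts the roots by location and multiplicity, represents each kind of factor, and multiplies the representations. To obtain the degree bounds, one must also attend to parity and convert unpaired linear factors by the identity $2(1\pm x)=(1\pm x)^2+(1-x^2)$. That conversion still appears in the recent account of Henrion and Safey El Din (2026). Our proof needs none of these steps.

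The closest precedent for our argument concerns the whole real line. There one can subtract the minimum of a nonnegative polynomial, divide out the resulting double root, and repeat. Schweighofer (1999) and Magron, Safey El Din, and Schweighofer (2019, Section 3) developed this recursion, subtracting suitable quadratics so that it works over subfields of $\mathbb{R}$. We borrow the recursion from them. On an interval, however, subtracting the minimum may leave only a simple root at an endpoint, and then the linear factors and parity cases return.

Our contribution is to subtract a multiple of $1-x^2$ instead. The root is then double even at an endpoint, and the subtracted term already has the required form. Every step therefore lowers the degree bound by two. We have not seen this argument in the literature, although the representation that it proves is classical.

Section 2 sets out the model, and Section 3 proves the representation. Section 4 states, illustrates, and proves the main theorem. Section 5 offers a closing comment.

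## 2. THE PRINCIPAL–AGENT MODEL

The agent takes a hidden action $a\in A=[-1,1]$, which produces the signal $s_j$ with probability $\mu(s_j|a)$, $j=1,\dots,N$. A contract $\mathbf{w}\in W\subset\mathbb{R}^N$ assigns a wage to each signal. With Bernoulli utilities $u$ for the principal and $v$ for the agent, the expected utilities are

$$U(\mathbf{w},a)=\sum_{j=1}^N u(w_j,s_j)\mu(s_j|a),\qquad V(\mathbf{w},a)=\sum_{j=1}^N v(w_j,a)\mu(s_j|a).$$

Given a reservation utility $\underline{V}$, the principal solves

$$\max_{\mathbf{w}\in W,\ a\in A}U(\mathbf{w},a)\quad\text{s.t.}\quad a\in\arg\max_{x\in A}V(\mathbf{w},x),\qquad V(\mathbf{w},a)\ge\underline{V}.\tag{1}$$

The two constraints express incentive compatibility and participation.

## 3. NONNEGATIVE POLYNOMIALS ON AN INTERVAL

All polynomials are real, and the zero polynomial satisfies every degree bound. We write $g(x)=1-x^2$.

### 3.1. *Creating a Double Root*

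LEMMA 1: *If the polynomial $p$ is nonnegative on $A$, then*

$$p=\lambda g+(x-t)^2q$$

*for some $\lambda\ge0$, some $t\in A$, and some polynomial $q$ that is nonnegative on $A$.*

PROOF: Let $\lambda$ be the largest number for which $r=p-\lambda g$ is nonnegative on $A$. It exists and is nonnegative, because the set of such numbers is closed, contains $0$, and is bounded above by $p(0)$.

Let $\varepsilon>0$. By the choice of $\lambda$, the minimum of $r-\varepsilon g$ on $A$ is negative. Since $g(\pm1)=0$, it is attained at an interior point $y$, where the derivative vanishes. Hence

$$0\le r(y)<\varepsilon g(y)\le\varepsilon\qquad\text{and}\qquad|r'(y)|=\varepsilon|g'(y)|\le2\varepsilon.$$

As $\varepsilon$ is arbitrary, the minimum of the continuous function $r+|r'|$ on $A$ is zero. So $r(t)=r'(t)=0$ for some $t\in A$, that is, $r=(x-t)^2q$ for a polynomial $q$. Finally, $q\ge0$ on $A\setminus\{t\}$, and by continuity also at $t$. *Q.E.D.*

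Minimizing a perturbed function to find a nearly stationary point is a standard device, familiar from Ekeland (1974).

### 3.2. *The Sum of Squares Representation*

PROPOSITION 1: *Let $D\ge0$ be an integer. If $p$ has degree at most $2D$ and is nonnegative on $A$, then there are polynomials $h_0,\dots,h_D$ with $\deg h_k\le k$ such that*

$$p=h_D^2+g\sum_{k=0}^{D-1}h_k^2.\tag{2}$$

PROOF: We use induction on $D$. If $D=0$, then $p$ is a nonnegative constant, and we take $h_0=\sqrt p$. If $D\ge1$, write $p=\lambda g+(x-t)^2q$ as in Lemma 1. Then $\deg q\le2D-2$, so $q$ has a representation of the form (2) with polynomials $\tilde h_0,\dots,\tilde h_{D-1}$. Take $h_0=\sqrt\lambda$ and $h_k=(x-t)\tilde h_{k-1}$ for $k=1,\dots,D$. *Q.E.D.*

## 4. THE POLYNOMIAL REFORMULATION FOR $A=[-1,1]$

### 4.1. *The Main Theorem*

ASSUMPTION 1—Rational Expected Utility: *There are an integer $d\ge0$ and functions $c_l,f_l:W\to\mathbb{R}$ such that*

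$$V(\mathbf{w},a)=-\frac{c(\mathbf{w},a)}{f(\mathbf{w},a)},\qquad c(\mathbf{w},a)=\sum_{l=0}^dc_l(\mathbf{w})a^l,\qquad f(\mathbf{w},a)=\sum_{l=0}^df_l(\mathbf{w})a^l,$$

*with $f>0$ on $W\times A$.*

Put $D=\lceil d/2\rceil$, and set $c_l=f_l=0$ for $l>d$. The notation $Q\succcurlyeq0$ means that $Q$ is symmetric and positive semidefinite. Matrix indices begin at $0$, and empty sums are zero. If $D=0$, the matrix $Q^{(1)}$ below is absent.

THEOREM 1—Renner and Schmedders (2015): *Under Assumption 1, a pair $(\mathbf{w}^*,a^*)$ is optimal for problem* (1) *if and only if it extends to an optimal solution $(\mathbf{w}^*,a^*,\rho^*,Q^{(0)*},Q^{(1)*})$ of the following program, in which $\rho\in\mathbb{R}$, $Q^{(0)}\in\mathbb{R}^{(D+1)\times(D+1)}$, and $Q^{(1)}\in\mathbb{R}^{D\times D}$:*

$$\max_{\mathbf{w},a,\rho,Q^{(0)},Q^{(1)}}U(\mathbf{w},a)\tag{3}$$

*subject to*

$$c_l(\mathbf{w})-\rho f_l(\mathbf{w})=\sum_{i+j=l}Q^{(0)}_{ij}+\sum_{i+j=l}Q^{(1)}_{ij}-\sum_{i+j=l-2}Q^{(1)}_{ij},\qquad l=0,\dots,2D,\tag{3.a}$$

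$$Q^{(0)},Q^{(1)}\succcurlyeq0,\tag{3.b}$$

$$\rho f(\mathbf{w},a)=c(\mathbf{w},a),\tag{3.c}$$

$$c(\mathbf{w},a)\le-\underline{V}f(\mathbf{w},a),\tag{3.d}$$

$$1-a^2\ge0,\qquad\mathbf{w}\in W.\tag{3.e}$$

REMARK—The Range of the Index $l$: Program (12) of Renner and Schmedders lists the equations (3.a) only for $l\le d$. For even $d$, it is identical to (3). For odd $d$, it lacks the equation for $l=d+1$, which reads

$$Q^{(0)}_{D,D}=Q^{(1)}_{D-1,D-1}.$$

That equation is part of the polynomial identities in their programs (8) and (11), so its omission is evidently an indexing slip. The example below shows that the theorem is false without it.

### 4.2. *An Illustrative Example*

EXAMPLE 1: Let the signals $0$ and $2$ have probabilities $(1+a)/2$ and $(1-a)/2$. Take $W=\{(0,0)\}$, $u(w,s)=s-w$, $v(w,a)=w+a^3$, and $\underline{V}=0$. Then $U=1-a$ and $V=a^3$, so $c=-a^3$, $f=1$, $d=3$, and $D=2$. The only feasible action in (1) is $a^*=1$. It gives $\rho^*=-1$, so the polynomial to be represented is $c-\rho^*f=1-x^3$.

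Two applications of Lemma 1 yield

$$1-x^3=g+x^2(1-x),\qquad1-x=\tfrac12g+\tfrac12(x-1)^2.$$

The first double root is interior and the second is an endpoint. Substitution gives

$$1-x^3=\tfrac12(x^2-x)^2+g\cdot\bigl(1+\tfrac12x^2\bigr),$$

from which we read off

$$Q^{(0)*}=\frac12\begin{pmatrix}0&0&0\\0&1&-1\\0&-1&1\end{pmatrix},\qquad Q^{(1)*}=\begin{pmatrix}1&0\\0&\tfrac12\end{pmatrix}.$$

Now delete the equation for $l=4$, and consider $a=\tfrac12$ and $\rho=-\tfrac18$. The polynomial

$$\tfrac1{16}+\bigl(2x^2-\tfrac14x\bigr)^2+\tfrac1{16}g=\tfrac18-x^3+4x^4$$

agrees with $c-\rho f$ in degrees $0$ through $3$. Its left-hand side therefore supplies positive semidefinite matrices that satisfy all remaining constraints. The principal strictly prefers this point to $a^*=1$, although it is not incentive compatible.

### 4.3. *Proof of Theorem 1*

PROOF OF THEOREM 1: The two problems share an objective that depends only on $(\mathbf{w},a)$. So we need only show that a pair is feasible for (1) exactly when it extends to a feasible point of (3).

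Fix $(\mathbf{w},a)\in W\times A$, as both problems require. Since $f>0$, constraint (3.d) is the participation constraint, and (3.c) says that $\rho=-V(\mathbf{w},a)$. For this $\rho$, the polynomial $p(x)=c(\mathbf{w},x)-\rho f(\mathbf{w},x)$ has degree at most $2D$ and satisfies

$$p(x)=f(\mathbf{w},x)\bigl(V(\mathbf{w},a)-V(\mathbf{w},x)\bigr),\qquad x\in A.$$

Thus $a$ is incentive compatible if and only if $p\ge0$ on $A$. Moreover, (3.a) states, coefficient by coefficient, that

$$p(x)=\sum_{i,j=0}^DQ^{(0)}_{ij}x^ix^j+g(x)\sum_{i,j=0}^{D-1}Q^{(1)}_{ij}x^ix^j.\tag{4}$$

If (4) holds with positive semidefinite matrices, then both double sums are nonnegative, and so $p\ge0$ on $A$.

Conversely, if $p\ge0$ on $A$, take $h_0,\dots,h_D$ from Proposition 1. Write their coefficients as column vectors $\mathbf{h}_D\in\mathbb{R}^{D+1}$ and $\mathbf{h}_0,\dots,\mathbf{h}_{D-1}\in\mathbb{R}^D$, padded with zeros where necessary. The matrices

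$$Q^{(0)}=\mathbf{h}_D\mathbf{h}_D^T,\qquad Q^{(1)}=\sum_{k=0}^{D-1}\mathbf{h}_k\mathbf{h}_k^T$$

are positive semidefinite, and for them (4) is the identity (2). *Q.E.D.*

### 4.4. *Discussion of the Assumptions and Limitations*

Assumption 1 is weaker than Assumption 4 of Renner and Schmedders, which also requires that $c$ and $f$ have no common factor and that $c_d$ or $f_d$ be nonzero. The proof uses neither condition. It also uses no property of $U$, of $W$, or of the dependence of the coefficients on $\mathbf{w}$. Boundary actions, multiple best responses, and an agent who is indifferent among all actions need no separate treatment.

We do not prove the strong form of the Markov–Lukács theorem. Theorem 1 has no use for it, since (3.b) places no restriction on rank. Our argument is also confined to one-dimensional actions, because it divides by $(x-t)^2$. It does not address the approximation result for multidimensional actions in Renner and Schmedders (2015, Theorem 2).

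## 5. CONCLUSION

When the agent's expected utility is rational on $[-1,1]$ with positive denominator, incentive compatibility amounts to the nonnegativity of one polynomial. The matrices that certify this nonnegativity arise from $D$ repetitions of a single operation: subtract as much of $1-x^2$ as possible, then divide out a double root.
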